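\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}

\begin{document}

\title{A Direct Approach to the Convergence Rates of Constrained $\ell_1$ Precision Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the main theorem of Cai, Liu and Luo (2011), which bounds the spectral norm error of the CLIME estimator under exponential-type or polynomial-type tails. The assumptions, tuning parameters and probability bounds are unchanged, and the error constants are smaller, by a factor of $12$ for exactly sparse matrices. The deterministic part consists of one matrix identity and one scalar inequality. The probabilistic part is a single application of Markov's inequality, which covers both tail conditions as well as the unknown mean. No truncated variables are introduced and no concentration inequality is quoted. Rates under the elementwise $\ell_\infty$ norm and the Frobenius norm are obtained at the same time.
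\end{abstract}

\noindent{\bf Keywords:} CLIME, exponential inequality, polynomial-type tails, precision matrix, rate of convergence, spectral norm.

\section{Introduction}

The precision matrix determines both the graph of a Gaussian graphical model and the weights in linear discriminant analysis. In many applications it must be estimated from fewer observations than there are variables, and the observations need not have light tails.

Let $\bX_1,\dots,\bX_n$ be independent copies of a random vector $\bX=(X_1,\dots,X_p)^T$ with mean $(\mu_1,\dots,\mu_p)^T$ and nonsingular covariance matrix $\Sig_0=(\sigma^0_{ij})$. The target is $\Om_0=\Sig_0^{-1}$. With $\bar\bX$ the sample mean, write
\[
\Sig_n=(\hat\sigma_{ij})=\frac1n\sum_{k=1}^n(\bX_k-\bar\bX)(\bX_k-\bar\bX)^T .
\]
Estimators of a sparse $\Om_0$ have been based on penalized likelihood (Yuan and Lin (2007), Ravikumar et al.\ (2011)) and on regressions of each variable on the others (Meinshausen and B\"uhlmann (2006), Yuan (2010)). Cai, Liu and Luo (2011), henceforth CLL, introduced the constrained $\ell_1$ estimator CLIME. Their main result, Theorem 1, gives its spectral norm rate over $\ell_q$ balls. The result needs no irrepresentable condition, and the rate is the same for exponential-type and polynomial-type tails.

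The proof in CLL has two parts. The first turns a bound on the entries of $\Sig_n-\Sig_0$ into a bound on the estimation error, by way of an auxiliary thresholded estimator. The second bounds these entries through four tail estimates, one for products and one for means under each tail condition. Versions of the first part appear in Cai, Liu and Zhou (2016), Loh and Tan (2018) and Wu, Wang and Liu (2021). A version of the second appears in Xue, Ma and Zou (2012).

In this paper both parts are shortened. The main saving is in the second, where the four estimates are replaced by one. It comes from the inequality
\begin{equation}\label{key}
\chi e^{x}\le 1+x+\tfrac12x^2e^{\chi|x|},\qquad x\in\mathbb R,\quad \chi\in\{0,1\}.
\end{equation}
We take $\chi$ to indicate that an observation is not too large. The linear term on the right does not carry the indicator, so it still has mean zero after large observations are excluded. Hence there is nothing to recenter and no bias to estimate.

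Section \ref{sec:est} recalls the estimator. Section \ref{sec:rate} states the results and compares the argument with earlier ones. Section \ref{sec:disc} contains further remarks, and Section \ref{sec:proof} contains the complete proof.

\section{The Constrained $\ell_1$ Minimization Estimator}\label{sec:est}

For a vector $\mathbf a$ let $|\mathbf a|_1=\sum_i|a_i|$. For a $p\times p$ matrix $\bA=(a_{ij})$ let
\[
|\bA|_\infty=\max_{i,j}|a_{ij}|,\qquad \|\bA\|_{L_1}=\max_j\sum_i|a_{ij}|,\qquad \|\bA\|_1=\sum_{i,j}|a_{ij}|,
\]
and let $\|\bA\|_2$ and $\|\bA\|_F$ be the spectral and Frobenius norms. The definitions give
\begin{equation}\label{norms}
|\bA^T\bB|_\infty=|\bB^T\bA|_\infty\le|\bA|_\infty\|\bB\|_{L_1},\qquad
\|\bA\|_F^2\le p\,|\bA|_\infty\|\bA\|_{L_1}.
\end{equation}
For symmetric $\bA$ we also have $\|\bA\|_2\le\|\bA\|_{L_1}$, as one sees by taking $\ell_1$ norms in an eigenvalue equation.

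Given a symmetric matrix $\bS$ and a tuning parameter $\lambda_n$, let $\hat\Om_1=(\hat\omega^1_{ij})$ be any solution of
\begin{equation}\label{clime}
\min\|\Om\|_1\quad\text{subject to}\quad|\bS\Om-\bI|_\infty\le\lambda_n,\quad\Om\in\mathbb R^{p\times p}.
\end{equation}
A solution exists whenever some matrix is feasible, which will be so on all the events considered below. For $i\le j$, let $\hat\omega_{ij}=\hat\omega_{ji}$ be whichever of $\hat\omega^1_{ij}$ and $\hat\omega^1_{ji}$ is smaller in absolute value, with ties broken arbitrarily. The CLIME estimator is $\hat\Om=(\hat\omega_{ij})$. We take $\bS=\Sig_n$ unless stated otherwise. The $j$th columns of $\hat\Om_1$, $\hat\Om$ and $\Om_0=(\omega^0_{ij})$ are written $\hat\om^1_j$, $\hat\om_j$ and $\om^0_j$.

\section{Rates of Convergence}\label{sec:rate}

Put $r=\sqrt{\log p/n}$. We assume $p\ge2$, since the probability bounds below are vacuous for $p=1$. The two tail conditions of CLL are as follows.

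\medskip\noindent{\bf (C1). (Exponential-type tails)} For constants $0<\eta<1/4$ and $K<\infty$,
\[
\log p/n\le\eta\qquad\text{and}\qquad\max_i\ep e^{\eta(X_i-\mu_i)^2}\le K.
\]

\noindent{\bf (C2). (Polynomial-type tails)} For constants $\gamma,c_1,\delta>0$ and $K<\infty$,
\[
p\le c_1n^\gamma\qquad\text{and}\qquad\max_i\ep|X_i-\mu_i|^{4\gamma+4+\delta}\le K.
\]

\subsection{Rates under spectral norm}

For $0\le q<1$, and with the convention $0^0=0$, the parameter space is
\[
\mathcal U(q,s_0(p))=\Big\{\Om\succ0:\ \|\Om\|_{L_1}\le M,\ \max_j\sum_i|\omega_{ij}|^q\le s_0(p)\Big\},
\]
where $\Om\succ0$ means symmetric and positive definite. Let $\theta=\max_{i,j}\mathrm{Var}\{(X_i-\mu_i)(X_j-\mu_j)\}$. Throughout, the constants implied by $O(\cdot)$ depend only on $\gamma,c_1,\delta,K$ and the number $\tau$ below.

\begin{theorem}\label{thm:spec}
Let $\Om_0\in\mathcal U(q,s_0(p))$, $\tau>0$ and $\lambda_n=CM\sqrt{\log p/n}$. The bound
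\begin{equation}\label{main}
\|\hat\Om-\Om_0\|_2\le2(2C)^{1-q}M^{2-2q}s_0(p)\Big(\frac{\log p}{n}\Big)^{(1-q)/2}
\end{equation}
holds

(i) with probability greater than $1-4p^{-\tau}$, if (C1) holds and
\[
C=C_0:=2\eta^{-2}(2+\tau+\eta^{-1}e^2K^2)^2;
\]

(ii) with probability greater than $1-4p^{-\tau/2}-O(n^{-\delta/8})$, if (C2) holds and
\[
C=C_2:=\sqrt{(5+\tau)(\theta+1)}.
\]
\end{theorem}

This contains Theorem 1 of CLL, which has the same $C_0$ and $C_2$, and has the larger constant $2(1+2^{1-q}+3^{1-q})(4C)^{1-q}$ in \eqref{main}. For $q=0$ the constant drops from $48C$ to $4C$.

\subsection{Rates under $\ell_\infty$ norm and Frobenius norm}

\begin{theorem}\label{thm:other}
In either case of Theorem \ref{thm:spec}, and with the probability given there,
\begin{align*}
|\hat\Om-\Om_0|_\infty&\le2CM^2\sqrt{\frac{\log p}{n}},\\
\frac1p\|\hat\Om-\Om_0\|_F^2&\le2(2C)^{2-q}M^{4-2q}s_0(p)\Big(\frac{\log p}{n}\Big)^{1-q/2}.
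\end{align*}
\end{theorem}

These are the rates in Theorem 4 of CLL. The Frobenius constant printed there omits a factor $C$ that arises when $\lambda_n$ is substituted into their Theorem 6. With that factor restored, both constants above are smaller than theirs.

Theorems \ref{thm:spec} and \ref{thm:other} are derived from a deterministic statement, whose only hypothesis is that $\Om_0$ is feasible.

\begin{theorem}\label{thm:det}
Let $\bS$ be symmetric with $|\bS\Om_0-\bI|_\infty\le\lambda_n$, and put $\epsilon=2\|\Om_0\|_{L_1}\lambda_n$. Then
\begin{equation}\label{det}
|\hat\Om-\Om_0|_\infty\le\epsilon,\qquad
\|\hat\Om-\Om_0\|_{L_1}\le2\max_j\sum_i\min(|\omega^0_{ij}|,\epsilon).
\end{equation}
In particular, if $\Om_0\in\mathcal U(q,s_0(p))$, then
\begin{equation}\label{detq}
\|\hat\Om-\Om_0\|_2\le2s_0(p)\epsilon^{1-q},\qquad
\frac1p\|\hat\Om-\Om_0\|_F^2\le2s_0(p)\epsilon^{2-q}.
\end{equation}
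\end{theorem}

Since $\bS\Om_0-\bI=(\bS-\Sig_0)\Om_0$, it follows from \eqref{norms} that the hypothesis is met when
\begin{equation}\label{feas}
|\bS-\Sig_0|_\infty\|\Om_0\|_{L_1}\le\lambda_n.
\end{equation}
The choice $\bS=\Sig_n+\rho\bI$, $\rho\ge0$, therefore gives Theorem 6 of CLL with smaller constants.

\subsection{Comparison with earlier proofs}

Consider first the probabilistic part. Under (C2), CLL split each product $X_iX_j$ into a truncated part and a remainder, recenter both, estimate the bias, and apply Bernstein's inequality to the truncated part. They repeat the argument for the sample means, and make two further exponential moment calculations under (C1). Xue, Ma and Zou (2012) also treat the two conditions separately, with truncation and Bernstein's inequality for polynomial tails. Here Lemma \ref{lem} does all of this work. The sample means are included by adjoining the constant coordinate $X_0=1$, and the two tail conditions correspond to two choices of the parameters in the lemma.

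The ideas behind the lemma have known sources. The case $\chi=1$ of \eqref{key} is the usual Taylor bound, a form of which CLL use under (C1). The case $\chi=0$ is the positivity of $1+x+x^2/2$, on which Catoni (2012, Section 2) builds his robust estimator of a mean. Setting aside the event that some summand is large goes back to Fuk and Nagaev (1971), and CLL already use one such event for all entries. The simplification comes from joining the two cases in one inequality and applying it to the unmodified sample covariances.

In the deterministic part, CLL bound $\Sig_n(\hat\Om_1-\Om_0)$, then $\Sig_0(\hat\Om_1-\Om_0)$, and then $\hat\Om_1-\Om_0$; so do Loh and Tan (2018). The identity \eqref{ident} below does this in one step. We do not claim it as new, and a decomposition of this kind occurs in Cai, Liu and Zhou (2016). To reach the spectral norm, CLL threshold $\hat\Om$ and compare the large entries of $\hat\Om$ with those of $\Om_0$. The shortest earlier route known to us splits the coordinates by the size of the true coefficients, derives a cone inequality, and bounds the number of large coefficients and the mass of the small ones. See Negahban et al.\ (2012) and, for precision matrices, Wu, Wang and Liu (2021). The scalar inequality \eqref{scalar} is a coordinatewise form of the cone inequality of Cand\`es, Romberg and Tao (2006), and in this form no index set has to be chosen or counted. The resulting capped $\ell_1$ sum in \eqref{det} is an established measure of sparsity; see Ren et al.\ (2015).

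\section{Discussion}\label{sec:disc}

No parameter space appears in \eqref{det}, so other notions of sparsity need no new argument. For ordered variables CLL assume that $\sum_{i:|i-j|\ge k}|\omega^0_{ij}|\le B(k+1)^{-\alpha}$ for all $j$ and all $k\ge0$. The sum in \eqref{det} is then at most $2k\epsilon+B(k+1)^{-\alpha}$, and $k=\lfloor(B/\epsilon)^{1/(\alpha+1)}\rfloor$ gives
\[
\|\hat\Om-\Om_0\|_2\le6B^{1/(\alpha+1)}\epsilon^{\alpha/(\alpha+1)}.
\]
With $M=B$ and $\lambda_n$ as in Theorem \ref{thm:spec}, this is the rate $(\log p/n)^{\alpha/(2\alpha+2)}$ of their Theorem 3.

We have kept the tuning parameters of CLL in order to prove their theorem as stated, and the rates are theirs. A better dependence on $M$ is attained, under different assumptions, by the adaptive estimator of Cai, Liu and Zhou (2016).

\section{Proof of Main Results}\label{sec:proof}

{\bf Proof of Theorem \ref{thm:det}.} The constraint in \eqref{clime} acts on each column separately. Replacing $\hat\om^1_j$ by $\om^0_j$ thus keeps $\hat\Om_1$ feasible, and minimality gives $|\hat\om^1_j|_1\le|\om^0_j|_1$ for every $j$. As $\bS$ and $\Om_0$ are symmetric,
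\begin{equation}\label{ident}
\hat\Om_1-\Om_0=\Om_0^T(\bS\hat\Om_1-\bI)-(\bS\Om_0-\bI)^T\hat\Om_1 .
\end{equation}
By \eqref{norms}, the entries of each term on the right are at most $\|\Om_0\|_{L_1}\lambda_n$ in absolute value. So both $\hat\omega^1_{ij}$ and $\hat\omega^1_{ji}$ lie within $\epsilon$ of $\omega^0_{ij}$. Since $\hat\omega_{ij}$ is the one of smaller absolute value,
\begin{equation}\label{two}
|\hat\Om-\Om_0|_\infty\le\epsilon\qquad\text{and}\qquad|\hat\om_j|_1\le|\hat\om^1_j|_1\le|\om^0_j|_1 .
\end{equation}

For real $x$ and $y$, the triangle inequality bounds $|x-y|+|y|-|x|$ both by $2|y|$ and by $2|x-y|$. That is,
\begin{equation}\label{scalar}
|x-y|\le|x|-|y|+2\min(|y|,|x-y|).
\end{equation}
Take $x=\hat\omega_{ij}$ and $y=\omega^0_{ij}$, sum over $i$, and use \eqref{two}. This proves \eqref{det}. Finally, \eqref{detq} follows from $\min(|y|,\epsilon)\le|y|^q\epsilon^{1-q}$ and the norm inequalities of Section \ref{sec:est}. \qed

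\bigskip
It remains to show that the event
\begin{equation}\label{goal}
|\Sig_n-\Sig_0|_\infty\le Cr
\end{equation}
has the probability stated in Theorem \ref{thm:spec}. Indeed, on this event \eqref{feas} holds, and Theorem \ref{thm:det} with $\epsilon\le2CM^2r$ gives all the bounds of Theorems \ref{thm:spec} and \ref{thm:other}.

A translation does not change $\Sig_n$, so assume $\ep\bX=0$. Adjoin the coordinate $X_0=1$. For $0\le i,j\le p$ put $Y_{ij}=X_iX_j-\ep X_iX_j$, and let $\bar Y_{ij}$ be its average over the $n$ observations. Then $\bar Y_{0j}$ is the $j$th sample mean, and
\begin{equation}\label{cov}
\hat\sigma_{ij}-\sigma^0_{ij}=\bar Y_{ij}-\bar Y_{0i}\bar Y_{0j},\qquad1\le i,j\le p.
\end{equation}

\begin{lemma}\label{lem}
Let $h,\kappa>0$, let $D\subseteq\mathbb R^p$ be a Borel set, and put $\chi=I\{\bX\in D\}$ and $v_{ij}=\ep\big[Y_{ij}^2e^{\chi hr|Y_{ij}|}\big]$. With probability greater than $1-4p^{-\kappa}-n\pr(\bX\notin D)$,
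\begin{equation}\label{dev}
|\bar Y_{ij}|\le\Big(\frac{2+\kappa}{h}+\frac{hv_{ij}}2\Big)r\qquad\text{for all }0\le i,j\le p.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Inequality \eqref{key} is Taylor's theorem when $\chi=1$, and reads $0\le\{1+(1+x)^2\}/2$ when $\chi=0$. Apply it with $x=\pm hrY_{ij}$, which has mean zero:
\[
\ep\big[\chi e^{\pm hrY_{ij}}\big]\le1+h^2r^2v_{ij}/2\le e^{h^2r^2v_{ij}/2}.
\]
Let $G$ be the event that all $n$ observations lie in $D$. By independence and $nr^2=\log p$,
\[
\ep\big[I_G\,e^{\pm nhr\bar Y_{ij}}\big]\le p^{h^2v_{ij}/2}.
\]
If $G$ occurs and $\pm\bar Y_{ij}$ exceeds the bound in \eqref{dev}, the variable in brackets exceeds $p^{2+\kappa+h^2v_{ij}/2}$. By Markov's inequality this has probability at most $p^{-2-\kappa}$. Since $Y_{00}=0$ and $Y_{ij}=Y_{ji}$, only $p(p+3)<4p^2$ choices of a pair and a sign matter. Sum over them and add $\pr(G^c)\le n\pr(\bX\notin D)$. \qed

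\bigskip\noindent
{\bf Proof of Theorems \ref{thm:spec} and \ref{thm:other} under (C1).} In Lemma \ref{lem} take
\[
D=\mathbb R^p,\qquad h=\eta,\qquad\kappa=\tau.
\]
As $K\ge1$ and $e^\eta<2$, we have $\ep e^{\eta X_i^2}\le2K$ for $0\le i\le p$. From $|X_iX_j|\le(X_i^2+X_j^2)/2$ and convexity, $\ep e^{\eta|X_iX_j|}\le2K$. Jensen's inequality then gives $e^{\eta|\ep X_iX_j|}\le2K$, so that $\ep e^{\eta|Y_{ij}|}\le4K^2$. Since $r<1/2$ and $x^2\le4e^{x/2}$ for $x\ge0$,
\[
\eta^2v_{ij}\le4\,\ep e^{\eta|Y_{ij}|}\le16K^2.
\]
Thus, with probability greater than $1-4p^{-\tau}$, every $|\bar Y_{ij}|$ is at most $ar$, where $a=\eta^{-1}(2+\tau+8K^2)\ge1$. By \eqref{cov} and $8\le\eta^{-1}e^2$,
\[
|\Sig_n-\Sig_0|_\infty\le ar+a^2r^2\le2a^2r\le C_0r,
\]
which is \eqref{goal}. \qed

\bigskip\noindent
{\bf Proof of Theorems \ref{thm:spec} and \ref{thm:other} under (C2).} We may assume that $n$ is large in terms of $\gamma,c_1,\delta,K,\tau$, because the term $O(n^{-\delta/8})$ absorbs the remaining $n$. In Lemma \ref{lem} take
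\[
D=\Big\{\mathbf x:\max_ix_i^2\le\frac{\sqrt n}{\log n}\Big\},\qquad h=\sqrt{\frac{4+\tau}{\theta+1}},\qquad\kappa=\frac\tau2 .
\]
By (C2) and a union bound over the $p$ coordinates,
\[
n\pr(\bX\notin D)\le c_1Kn^{\gamma+1}\Big(\frac{\log n}{\sqrt n}\Big)^{2\gamma+2+\delta/2}
=c_1Kn^{-\delta/4}(\log n)^{2\gamma+2+\delta/2}=O(n^{-\delta/8}).
\]
For $0\le i,j\le p$ we have $\ep X_i^2X_j^2\le\max_l\ep X_l^4\le1+K$. Hence $\ep X_iX_j$, $\ep Y_{ij}^2$, $\theta$, $h$ and $1/h$ are all $O(1)$. Moreover $r=O(\sqrt{\log n/n})$ and $\chi|Y_{ij}|=O(\sqrt n/\log n)$, so the exponent in $v_{ij}$ is uniformly $O(1/\sqrt{\log n})$. For large $n$, therefore, $v_{ij}\le\ep Y_{ij}^2+1$, which is at most $\theta+1$ when $i,j\ge1$. Lemma \ref{lem} now shows that, with probability greater than $1-4p^{-\tau/2}-O(n^{-\delta/8})$,
\[
|\bar Y_{ij}|\le\sqrt{(4+\tau)(\theta+1)}\,r\quad\text{and}\quad|\bar Y_{0j}|=O(r)\qquad\text{for all }1\le i,j\le p.
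\]
By \eqref{cov}, and because $r\to0$,
\[
|\Sig_n-\Sig_0|_\infty\le\Big(\sqrt{(4+\tau)(\theta+1)}+O(r)\Big)r\le\sqrt{(5+\tau)(\theta+1)}\,r
\]
for large $n$, which is \eqref{goal}. \qed

\end{document}
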